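# The diagonal condition for vector equilibrium problems given by a sum of two functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The theorems of Blum–Oettli and Kassay–Miholca solve equilibrium problems for a sum $g+h$, where $g$ is of monotone type, $h$ is of Ky Fan type and $h(x,x)=0$. We study how far the last assumption can be relaxed towards Ky Fan's condition $h(x,x)\ge 0$. For a metrizable compact convex set $A$ in a Hausdorff locally convex space, and $h$ lower semicontinuous in the second argument, the answer is exact. Nonzero diagonal values can be allowed precisely at the points where convergence in $A$ implies convergence in the norm with unit ball $A-A$. Among all compact convex sets in such spaces, only the finite-dimensional ones allow them everywhere. In reflexive Banach spaces, suppose that $g$ comes from a monotone $L$-Lipschitz operator on a closed convex set of diameter at most $D$, and that $0\le h(x,x)\le\varepsilon$. Then the worst-case error of the best approximate solution has the exact order $\min\{LD^2,D\sqrt{L\varepsilon}\}$.

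**Keywords** Vector equilibrium problem · Ky Fan inequality · Essentially quasimonotone bifunction · Point of continuity · Ky Fan hemicontinuity

## 1 Introduction

Consider a nonempty convex subset $A$ of a real Hausdorff locally convex space $X$ and a bifunction $f:A\times A\to\mathbb R$. The *equilibrium problem* asks for a point $x\in A$ with

$$\text{(EP)}\qquad f(x,y)\ge 0\quad\text{for all } y\in A.$$

Ky Fan's inequality [5] provides such a point when $A$ is compact, $f$ is upper semicontinuous in the first argument and convex in the second, and $f(x,x)\ge0$ for all $x$. In the Browder–Minty theory, monotonicity replaces most of the continuity in the first argument. Blum and Oettli [2] combined the two approaches by treating $f=g+h$, with $g$ monotone and $h$ as in Ky Fan's inequality, except that they require $h(x,x)=0$.

If $f$ takes values in a topological vector space $Y$, ordered by a convex cone $K$ with nonempty interior, the corresponding *weak vector equilibrium problem* asks for $x\in A$ with

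$$\text{(VEP)}\qquad f(x,y)\notin-\operatorname{int}K\quad\text{for all } y\in A.$$

Kassay and Miholca [6], improving on Kazmi [7], extended the theorem of Blum and Oettli to (VEP). Other existence results for sums are due to Chadli, Chbani and Riahi [4] and László [9,10].

One stated aim of [6] is to keep the assumptions on the diagonal as weak as possible. Lemma 3 of that paper solves a dual problem assuming only $h(x,x)\in K$, but the passage to (VEP) uses $h(x,x)=0$. This looks like an artefact of the proof, since larger values of $h$ should only help. However, subtracting $h(x,x)$ from $h(x,y)$ may destroy upper semicontinuity. We have not found in the literature an answer to the question whether $h(x,x)\in K$ suffices, even in the scalar case.

Our purpose is to show that it does not, and to determine how much of the relaxation is possible. For a compact convex set $A$, let $\operatorname{pc}(A)$ be the set of points at which convergence in $A$ implies convergence in the norm with unit ball $A-A$. We prove the following.

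- The theorem of [6] on a compact set $A$ remains true if nonzero values $h(x,x)\in K$ are allowed on $\operatorname{pc}(A)$, provided that $h$ is $K$-lower semicontinuous in the second argument or $A$ has an internal point. There is also a coercive version (Theorem 1).
- If $A$ is compact and metrizable, a positive diagonal value at any single point outside $\operatorname{pc}(A)$ can destroy existence, even for scalar monotone $g$ (Theorem 2).
- Without restrictions on the diagonal beyond $h(x,x)\in K$, the theorem holds on a compact convex set if and only if that set is finite-dimensional. On every other compact convex set, even approximate solutions may fail to exist (Corollary 2).

For example, on the unit ball of $\ell^2$ with the weak topology, the diagonal may be positive on the whole unit sphere, but this cannot be allowed at any interior point. On the Hilbert cube it cannot be allowed at any point.

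Section 2 collects definitions and the results that we quote. Section 3 proves the statements above. Section 4 treats monotone operators in reflexive Banach spaces. For bounded continuous monotone operators on bounded closed convex sets in separable spaces, we show that the relaxed theorem holds for all finite powers of the operator only when it already follows from Ky Fan's inequality (Theorem 3). For Lipschitz monotone operators, we find the order of the error caused by a small diagonal (Theorem 4).

## 2 Preliminaries

In what follows, $X$ is a real Hausdorff locally convex space, $A\subset X$ is nonempty and convex, and $Y$ is a real topological vector space. The convex cone $K\ne Y$ contains $0$ and has nonempty interior, and we fix $e\in\operatorname{int}K$. For scalar bifunctions, $K=[0,\infty)$. We always write $f=g+h$.

A map $F:A\to Y$ is *$K$-convex* if $tF(x)+(1-t)F(y)-F(tx+(1-t)y)\in K$ for $x,y\in A$ and $t\in[0,1]$. It is *$K$-upper semicontinuous* at $x$ if, for each neighborhood $V$ of $F(x)$, we have $F(u)\in V-K$ for all $u\in A$ near $x$. It is *$K$-lower semicontinuous* if $-F$ is $K$-upper semicontinuous. For $C\subset A$, the set $\operatorname{core}_AC$ consists of the points $a\in C$ such that $C\cap(a,y]\neq\emptyset$ for every $y\in A\setminus C$.

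**Definition 1** A bifunction $g:A\times A\to Y$ satisfies *condition* (M) if:

(i) $g$ is *$K$-essentially quasimonotone* [6], that is, $\sum_i\lambda_ig(x_i,z)\notin\operatorname{int}K$ for every convex combination $z=\sum_i\lambda_ix_i$ of points of $A$;

(ii) $g$ is $K$-convex and $K$-lower semicontinuous in the second argument, and $g(x,x)\in K\cap(-K)$ for all $x\in A$;

(iii) for all $x,y\in A$, the map $[0,1]\ni t\mapsto g(ty+(1-t)x,y)$ is $K$-upper semicontinuous at $0$.

A scalar bifunction is *monotone* if $g(x,y)+g(y,x)\le0$ for all $x,y$. If it is also convex in the second argument, then it satisfies (i) by [6, Proposition 1].

**Definition 2** We call $h:A\times A\to Y$ a *Ky Fan bifunction* if it is $K$-upper semicontinuous in the first argument, $K$-convex in the second, and $h(x,x)\in K$ for all $x\in A$.

The next statement contains Lemma 3 and Theorem 1 of [6], in the form that concerns us.

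**Proposition 1** ([6]) *Let $g$ satisfy* (M) *and let $h$ be a Ky Fan bifunction.*

*(i) If $A$ is compact, there is $\bar x\in A$ with $h(\bar x,y)-g(y,\bar x)\notin-\operatorname{int}K$ for all $y\in A$.*

*(ii) Suppose that $h(x,x)=0$ for all $x\in A$, and that a nonempty compact convex set $C\subset A$ satisfies*

$$\text{for each }x\in C\setminus\operatorname{core}_AC\text{ there is }a\in\operatorname{core}_AC\text{ with }f(x,a)\in-K. \tag{1}$$

*Then* (VEP) *has a solution in $C$.*

When $A$ is compact, (1) holds with $C=A$.

We scalarize by means of the set
$$\Xi:=\{\xi\in Y^*:\ \xi\ge0\text{ on }K,\ \xi(e)=1\},$$
endowed with the weak\* topology.

**Lemma 1** *The set $\Xi$ is nonempty, convex and compact. A vector $v$ belongs to $\operatorname{int}K$ if and only if $\xi(v)>0$ for all $\xi\in\Xi$. If $F:A\to Y$ is $K$-upper semicontinuous, then $(x,\xi)\mapsto\xi(F(x))$ is upper semicontinuous on $A\times\Xi$.*

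*Proof* A nonzero functional which is nonnegative on $K$ is positive on $\operatorname{int}K$. If $v\notin\operatorname{int}K$, separating $v$ from $\operatorname{int}K$ gives $\xi\in\Xi$ with $\xi(v)\le0$. This applies in particular to $v=0$. The set $\Xi$ is a closed convex subset of the polar of the neighborhood $(e-K)\cap(K-e)$ of $0$, so it is compact. Finally, given $\varepsilon>0$, we have $F(u)\in F(x)+\varepsilon e-K$ for $u$ near $x$. Hence $\eta(F(u))\le\eta(F(x))+\varepsilon$ for all $\eta\in\Xi$, which gives the last assertion. ∎

Let $C\subset X$ be nonempty, compact and convex. Denote by $E_C$ the linear span of $C-C$, and by $\|\cdot\|_C$ the Minkowski functional of $C-C$ on $E_C$. This is a norm whose closed balls $r(C-C)$ are compact in $X$. It is therefore lower semicontinuous for the topology of $X$, and each element of $X^*$ is continuous for it.

Moreover, $E_C$ is a Banach space. Indeed, a Cauchy sequence lies in some $r(C-C)$, so it has a cluster point there for the topology of $X$. By lower semicontinuity, it converges to that point in norm.

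**Definition 3** The set $\operatorname{pc}(C)$ of *points of continuity* of $C$ consists of those $b\in C$ for which $\|x-b\|_C\to0$ as $x\to b$ in $C$. A point $c\in C$ is *internal* if for each $y\in C$ there are $y'\in C$ and $t\in(0,1)$ with $c=ty+(1-t)y'$.

We denote the unit vectors of the spaces $\ell^p$ by $e_0,e_1,\dots$

*Example 1* (a) If $C$ is finite-dimensional, then $\operatorname{pc}(C)=C$ and each relative interior point is internal.

(b) Let $C$ be the unit ball of $\ell^p$, $1<p<\infty$, with the weak topology. Then $0$ is internal and $\|\cdot\|_C=\frac12\|\cdot\|_p$. Uniform convexity shows that the unit sphere lies in $\operatorname{pc}(C)$. The sequences $b+re_n$ show that no other point does.

(c) Let $C=\{x\in\ell^2:0\le x_n\le2^{-n}\text{ for all }n\}$, which is norm compact. Here $\|v\|_C=\sup_n2^n|v_n|$. At any point of $C$, the $n$th coordinate can be changed by $2^{-n-1}$ without leaving $C$. Thus $\operatorname{pc}(C)=\emptyset$.

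## 3 Main results

We begin with three lemmas. The first is used for existence and the other two for nonexistence. The first is a variant of Proposition 1(i) in which the second summand may depend on the scalarizing functional.

**Lemma 2** *Let $g$ satisfy* (M) *and let $C\subset A$ be nonempty, compact and convex. Let $P(x,\xi)=\sum_{j=1}^m\beta_j(x,\xi)p_j$, where $p_j\in X^*$ and the functions $\beta_j:C\times\Xi\to\mathbb R$ are continuous. Then there is $(x,\xi)\in C\times\Xi$ such that*
$$\xi(g(z,x))\le\langle P(x,\xi),z-x\rangle\quad\text{for all }z\in C.$$

*Proof* By Lemma 1, each function
$$r_z(x,\xi):=\langle P(x,\xi),z-x\rangle-\xi(g(z,x))$$
is upper semicontinuous on the compact set $C\times\Xi$. It therefore suffices to make finitely many of them, $r_{z_1},\dots,r_{z_n}$, simultaneously nonnegative.

Let $\Delta$ be the standard simplex in $\mathbb R^n$, and put $x_\lambda=\sum_i\lambda_iz_i$ for $\lambda\in\Delta$. Define a bifunction on $\Delta\times\Xi$ by
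$$\Psi\big((\lambda,\xi),(\lambda',\xi')\big):=\sum_i\lambda_i'\,r_{z_i}(x_\lambda,\xi)+\sum_i\lambda_i\,\xi'(g(z_i,x_\lambda)).$$
It vanishes on the diagonal and is affine in the second argument. The functions $\lambda\mapsto\xi'(g(z_i,x_\lambda))$ are finite, convex and lower semicontinuous on a simplex, hence continuous [13, Theorem 10.2]. So $\Psi$ is upper semicontinuous in the first argument.

Ky Fan's inequality gives $(\lambda,\xi)$ with $\Psi((\lambda,\xi),\cdot)\ge0$. By essential quasimonotonicity and Lemma 1, some $\xi'\in\Xi$ makes the second sum nonpositive. Letting $\lambda'$ run through the vertices of $\Delta$, we obtain $r_{z_i}(x_\lambda,\xi)\ge0$ for all $i$. ∎

Given a norm $\|\cdot\|$ on the span of $A-A$, a *path to $b\in A$* will mean a map $\Gamma:[0,\infty)\to A$ which is continuous for this norm and tends to $b$ in the topology of $X$ as $s\to\infty$. The idea of obtaining a map without fixed points by moving along a ray goes back to Klee [8].

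**Lemma 3** *Let $A$ be compact and metrizable. Let $\|\cdot\|$ be a norm on $E_A$, lower semicontinuous for the topology of $X$, in which $A$ has diameter at most $D$. Let $\Gamma$ be a path to $b$, let $\delta\ge0$, and put $Z=\{x\in A:\|x-b\|\le\delta\}$.*

*(i) There is a continuous function $\sigma:A\setminus Z\to[0,\infty)$ such that $\Phi:=\Gamma\circ\sigma$ satisfies $\|x-\Phi(x)\|>\delta$ on $A\setminus Z$.*

*(ii) The formula*
$$h(x,y):=\begin{cases}2\|y-\Phi(x)\|-2\|x-\Phi(x)\|,&x\notin Z,\\ 2D,&x\in Z,\end{cases}$$
*defines a bounded Ky Fan bifunction, lower semicontinuous in the second argument, with $h(x,x)=0$ for $x\notin Z$.*

*(iii) If a scalar bifunction $g$ satisfies*
$$g(x,\Gamma(s))\le\|x-\Gamma(s)\|\quad\text{for all }x\in A,\ s\ge0, \tag{2}$$
*then $f(x,\Phi(x))<-\delta$ for all $x\in A\setminus Z$.*

*Proof* (i) The set $Z$ is closed. By lower semicontinuity of the norm, each $x\in A\setminus Z$ has an open neighborhood $U_x\subset A\setminus Z$ and a number $s_x\ge0$ such that
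$$\|u-\Gamma(s)\|>\delta\quad\text{for }u\in U_x,\ s\ge s_x.$$
Take a locally finite partition of unity $(\beta_i)$ on the metrizable space $A\setminus Z$, with $\beta_i=0$ outside $U_{x_i}$, and set $\sigma=\sum_is_{x_i}\beta_i$. For each $u$ there is an index $i$ with $\beta_i(u)>0$ and $\sigma(u)\ge s_{x_i}$. This proves (i).

(ii) The map $\Phi$ is continuous from the topology of $X$ to the norm. Hence $\|y-\Phi(\cdot)\|$ is continuous. The inequality
$$\|u-\Phi(u)\|\ge\|u-\Phi(x)\|-\|\Phi(u)-\Phi(x)\|$$
shows that $u\mapsto\|u-\Phi(u)\|$ is lower semicontinuous at each $x\notin Z$. So $h(\cdot,y)$ is upper semicontinuous on the open set $A\setminus Z$. It is also upper semicontinuous at the points of $Z$, because $|h|\le2D$ everywhere. The other properties are immediate.

(iii) By (2) and (i), $f(x,\Phi(x))\le-\|x-\Phi(x)\|<-\delta$. ∎

**Lemma 4** *Let $A$ be compact and metrizable, and let $b\in A\setminus\operatorname{pc}(A)$. Then, for the norm $\|\cdot\|_A$, there are a path $\Gamma$ to $b$ and $\rho\in(0,1]$ with $\|\Gamma(s)-b\|_A\ge\rho$ for all $s$.*

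*Proof* There are $\theta\in(0,1]$ and $u_n\to0$ in $X$ with $b+u_n\in A$ and $\|u_n\|_A\ge\theta$. After shortening the vectors $u_n$, we may assume that $\|u_n\|_A=\theta$.

Separating $u_n$ from $\frac34\theta(A-A)$, we find $\ell_n\in X^*$ with $\ell_n\le\|\cdot\|_A$ on $E_A$ and $\ell_n(u_n)>\frac34\theta$. Since $u_n\to0$, we may pass to a subsequence for which $\ell_n(u_{n+1})\ge-\theta/20$.

Let $v=(1-t)u_n+tu_{n+1}$ with $t\in[0,1]$. If $t\le2/3$, then
$$\|v\|_A\ge\ell_n(v)\ge\theta/4-\theta/20=\theta/5.$$
If $t\ge2/3$, then $\|v\|_A\ge(2t-1)\theta\ge\theta/3$. Take $\rho=\theta/5$, and let $\Gamma$ be the polygonal path through the points $b+u_n$. It tends to $b$ because $X$ is locally convex. ∎

We can now show that the diagonal need not vanish at points of continuity. The approximation in Step 1 below is in the spirit of Cellina's approximate selections [3], and Step 3 is the usual Minty argument, as in [2,6].

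**Theorem 1** *Let $g:A\times A\to Y$ satisfy* (M)*, and let $h:A\times A\to Y$ be a Ky Fan bifunction. Suppose that:*

*(i) a nonempty compact convex set $C\subset A$ satisfies* (1)*;*

*(ii) $h(x,x)=0$ for all $x\in C\setminus\operatorname{pc}(C)$;*

*(iii) $h$ is $K$-lower semicontinuous in the second argument, or $C$ has an internal point.*

*Then there is $\bar x\in C$ with $g(\bar x,y)+h(\bar x,y)\notin-\operatorname{int}K$ for all $y\in A$.*

*Proof* *Step 1: approximate problems.* Consider triples $\alpha=(F,W,\varepsilon)$, where $F\subset A$ is finite, $W$ is an open neighborhood of $0$ in $X\times Y^*$ (with the weak\* topology on $Y^*$), and $0<\varepsilon\le1$. They are directed by letting $F$ increase and $W,\varepsilon$ decrease. If the first alternative in (iii) holds, put $A_\alpha=A$. Otherwise, fix an internal point $c$ of $C$, use only sets $F$ containing $c$, and put $A_\alpha=F$.

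Fix $\alpha$. For each $\omega=(u,\eta)\in C\times\Xi$ there is $p_\omega\in X^*$ with
$$\langle p_\omega,y-u\rangle\le\eta(h(u,y))+\varepsilon\quad\text{for all }y\in A_\alpha. \tag{3}$$
To see this, let $G$ be the convex hull of
$$\{(y,t):\ y\in A_\alpha\cup\{u\},\ t\ge\eta(h(u,y))\}.$$
It lies in the epigraph of the convex function $\eta(h(u,\cdot))$, and $\eta(h(u,u))\ge0$. Hence $(u,-\varepsilon)$ is not in the closure of $G$. In the first case this follows from lower semicontinuity. In the second, $G$ is closed, being the sum of a polytope and a ray.

Strict separation gives $p\in X^*$ and $s\in\mathbb R$ with $\langle p,y-u\rangle<s(t+\varepsilon)$ for $(y,t)\in G$. Taking $y=u$ shows that $s>0$, and $p_\omega=p/s$ satisfies (3).

The sets
$$U_\omega:=\{(x,\xi)\in C\times\Xi:\ (x,\xi)-\omega\in W,\ \langle p_\omega,u-x\rangle<\varepsilon\}$$
form an open cover of $C\times\Xi$. Take a partition of unity $(\beta_j)$ subordinate to a finite subcover $(U_{\omega_j})$, and apply Lemma 2 to $P=\sum_j\beta_jp_{\omega_j}$. Denote the resulting point by $(x_\alpha,\xi_\alpha)$, and put
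$$p_\alpha=P(x_\alpha,\xi_\alpha),\qquad\mu_\alpha(y)=\langle p_\alpha,y-x_\alpha\rangle.$$
Then
$$\xi_\alpha(g(y,x_\alpha))\le\mu_\alpha(y)\quad\text{for }y\in C. \tag{4}$$
By (3) and the definition of $U_\omega$, we also have, for $y\in A_\alpha$,
$$\mu_\alpha(y)\le2\varepsilon+\sup\{\eta(h(u,y)):\ (u,\eta)\in C\times\Xi,\ (x_\alpha,\xi_\alpha)-(u,\eta)\in W\}. \tag{5}$$

*Step 2: passage to the limit.* By Lemma 1 and compactness, the numbers
$$m(y):=\min_{(x,\xi)\in C\times\Xi}\xi(g(y,x)),\qquad M(y):=2+\max_{(x,\xi)\in C\times\Xi}\xi(h(x,y))$$
are finite. We have $\mu_\alpha\ge m$ on $C$ and $\mu_\alpha\le M$ on $A_\alpha$.

It follows that $\sup_\alpha|\mu_\alpha(y)|<\infty$ for each $y\in C$. This is clear when $A_\alpha=A$. In the other case, write $c=ty+(1-t)y'$ as in Definition 3, and use
$$t\mu_\alpha(y)\le M(c)-(1-t)m(y').$$

Since $\langle p_\alpha,y-z\rangle=\mu_\alpha(y)-\mu_\alpha(z)$, the family $(p_\alpha)$ is pointwise bounded on the Banach space $E_C$. The uniform boundedness principle gives $N$ such that
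$$|\langle p_\alpha,v\rangle|\le N\|v\|_C\quad\text{for all }\alpha\text{ and all }v\in E_C. \tag{6}$$

Condition (1) implies $\operatorname{core}_AC\ne\emptyset$, and hence $A-C\subset E_C$. By (6), the family $(\mu_\alpha)$ is pointwise bounded on all of $A$. Along a subnet, therefore, $x_\alpha\to\bar x\in C$, $\xi_\alpha\to\xi\in\Xi$, and $\mu_\alpha$ converges pointwise on $A$ to an affine function $\mu$. From (4), (5) and Lemma 1 we get
$$\xi(g(y,\bar x))\le\mu(y)\quad(y\in C),\qquad\mu(y)\le\xi(h(\bar x,y))\quad(y\in A). \tag{7}$$

We claim that $\mu(\bar x)=0$. If $\bar x\notin\operatorname{pc}(C)$, this follows from (ii) and from (7) with $y=\bar x$. If $\bar x\in\operatorname{pc}(C)$, then (6) gives
$$|\mu_\alpha(\bar x)|\le N\|\bar x-x_\alpha\|_C\to0.$$

*Step 3: conclusion.* Let $y\in C$ and $y_t=ty+(1-t)\bar x$ with $0<t\le1$. Since $\mu(y_t)=t\mu(y)$, convexity and (7) yield
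$$0\le t\,\xi(g(y_t,y))+(1-t)\,\xi(g(y_t,\bar x))\le t\big[\xi(g(y_t,y))+(1-t)\mu(y)\big].$$
Divide by $t$ and let $t\to0$. By Definition 1(iii), the convex function
$$\psi:=\xi(g(\bar x,\cdot))+\mu$$
is nonnegative on $C$. Moreover, $\psi(\bar x)=0$, and $\psi\le\xi(f(\bar x,\cdot))$ on $A$ by (7).

There is $a\in\operatorname{core}_AC$ with $\psi(a)\le0$: take $a=\bar x$ if $\bar x$ is in the core, and use (1) otherwise. For $y\in A\setminus C$, choose $s\in[0,1)$ with $sa+(1-s)y\in C$. Then $0\le s\psi(a)+(1-s)\psi(y)$, so $\psi(y)\ge0$. Thus $\xi(f(\bar x,y))\ge0$ for all $y\in A$, and Lemma 1 completes the proof. ∎

The next result shows that, in the metrizable case, no further point can be exempted from assumption (ii).

**Theorem 2** *Let $A$ be compact and metrizable, and let $b\in A\setminus\operatorname{pc}(A)$. There exist a bounded monotone bifunction $g:A\times A\to\mathbb R$ satisfying* (M) *and a number $\tau>0$ with the following property. For every $\delta\in[0,\tau]$ there is a bounded Ky Fan bifunction $h:A\times A\to\mathbb R$, lower semicontinuous in the second argument, such that:*

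*(i) $h(x,x)=0$ whenever $\|x-b\|_A>\delta$;*

*(ii) for every $x\in A$ there is $y\in A$ with $g(x,y)+h(x,y)<-\delta$.*

*In particular, for $\delta=0$, the diagonal of $h$ vanishes except at $b$ and* (EP) *has no solution.*

*Proof* Write $\|\cdot\|=\|\cdot\|_A$, so that $A$ has diameter at most $1$. Take $\Gamma$ and $\rho$ from Lemma 4. Choose $a\in A\setminus\{b\}$ and $\ell\in X^*$ with $\ell(a-b)=4$. After discarding an initial part of $\Gamma$, we have $|\ell(\Gamma(s)-b)|\le\rho/2$ for all $s$.

The function
$$\varphi(x):=\max\{\|x-b\|,\ \rho/2-\ell(x-b)\}$$
is convex and lower semicontinuous on $A$, and it is Lipschitz for the norm. By the choice of $\Gamma$,
$$\varphi(\Gamma(s))=\|\Gamma(s)-b\|\quad\text{for all }s. \tag{8}$$
Since $\ell$ is norm continuous, there is $\tau\in(0,1)$ such that
$$\varphi(x)=\rho/2-\ell(x-b)\quad\text{for }x\in A,\ \|x-b\|\le2\tau. \tag{9}$$

Define
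$$g(x,y):=\frac{\varphi(x+\tau(y-x))-\varphi(x)}{\tau}.$$
This bifunction is bounded and norm continuous, vanishes on the diagonal, and is convex and lower semicontinuous in $y$. By convexity, $g(x,y)\le\varphi(y)-\varphi(x)$. Hence $g$ is monotone and satisfies (M). The same inequality and (8) give
$$g(x,\Gamma(s))\le\|\Gamma(s)-b\|-\|x-b\|\le\|x-\Gamma(s)\|,$$
which is (2).

Let $0\le\delta\le\tau$, and take $Z$ and $h$ from Lemma 3 with $D=1$. That lemma gives (i), and also (ii) for $x\notin Z$.

If $x\in Z$, then (9) applies to both $x$ and $x+\tau(a-x)$. Also $\ell(x-b)\le\rho/2\le1$, since $\varphi(x)\ge0$. Therefore
$$g(x,a)+h(x,a)=-\ell(a-x)+2=-2+\ell(x-b)\le-1<-\delta.\qquad∎$$

Multiplying $g$ and $h$ by $e$ transfers this example to any ordered space $(Y,K)$. Theorems 1 and 2 thus give the following characterization.

**Corollary 1** *Let $A$ be compact and metrizable, and let $S\subset A$. The following are equivalent:*

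*(a)* (VEP) *has a solution whenever $g$ satisfies* (M) *and $h$ is a Ky Fan bifunction, $K$-lower semicontinuous in the second argument, with $h(x,x)=0$ for $x\notin S$;*

*(b) $S\subset\operatorname{pc}(A)$.*

*If $A$ has an internal point, the lower semicontinuity of $h$ may be omitted from (a).*

The next consequence needs neither metrizability nor lower semicontinuity of $h$.

**Corollary 2** *Let $A$ be compact. Then* (VEP) *has a solution for every $g$ satisfying* (M) *and every Ky Fan bifunction $h$ if and only if $A$ is finite-dimensional. If $A$ is infinite-dimensional, there are such scalar bifunctions, with $g$ monotone, for which*
$$\sup_{x\in A}\inf_{y\in A}\,[g(x,y)+h(x,y)]<0.$$

*Proof* In finite dimension, apply Theorem 1 and Example 1(a).

Let $A$ be infinite-dimensional. Since $X^*$ separates points, there are $\ell_0,\ell_1,\ldots\in X^*$ whose restrictions to $E_A$ are linearly independent. Put $\pi=(\ell_n)_n:X\to\mathbb R^{\mathbb N}$. The set $A'=\pi(A)$ is compact, convex, metrizable and infinite-dimensional.

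If $\operatorname{pc}(A')=A'$, then $A'$ would be compact for $\|\cdot\|_{A'}$. So would the unit ball $A'-A'$, contrary to Riesz's theorem. Hence Theorem 2 applies to $A'$ with some $\delta>0$. If $g',h'$ are the resulting bifunctions, then $g'(\pi x,\pi y)$ and $h'(\pi x,\pi y)$ have the required properties on $A$. Multiplication by $e$ gives the vector case. ∎

*Remark 1* We do not know whether assumption (iii) of Theorem 1 can be dropped. It holds in all the counterexamples of this paper.

In [6, Corollary 3], essential quasimonotonicity is replaced by concavity of $g$ in the first argument. That result also fails for Ky Fan bifunctions, even if $g$ is both concave in the first argument and monotone.

*Example 2* Let $A=\{x\in\ell^2:x_j\ge0,\ \sum_{j\ge0}x_j\le1\}$ with the weak topology, and put
$$q(x)=5x_0+\sum_{j\ge1}x_j,\qquad g(x,y)=q(x)\big(q(y)-q(x)\big)-5(y_0-x_0).$$
The function $q$ is nonnegative, affine and weakly lower semicontinuous on $A$. Thus $g$ is concave in $x$, and affine and weakly lower semicontinuous in $y$. Since $g(x,y)+g(y,x)=-(q(x)-q(y))^2$, it is monotone and satisfies (M).

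The polygonal path $\Gamma$ through $e_1,e_2,\dots$ is a path to $0$ for the norm $\|\cdot\|_1$, and
$$g(x,\Gamma(s))\le-g(\Gamma(s),x)=1-\sum_{j\ge1}x_j\le\|x-\Gamma(s)\|_1.$$
Lemma 3, with $D=2$ and $\delta=0$, gives a Ky Fan bifunction $h$ whose diagonal vanishes except at $0$, and for which no $x\ne0$ solves (EP). Nor does $0$, since $f(0,e_0)=-5+4<0$.

## 4 The case of reflexive Banach spaces

In this section, $X$ is a reflexive Banach space with its weak topology, and $A$ is nonempty, bounded, closed and convex. All bifunctions are scalar, and
$$g(x,y)=\langle Tx,y-x\rangle,$$
where $T:A\to X^*$ is monotone, norm continuous and bounded. Then $g$ satisfies (M). We ask whether better properties of $T$ can compensate for a positive diagonal of $h$.

The operator $T$ is called *Ky Fan hemicontinuous* if $g(\cdot,y)$ is weakly upper semicontinuous for every $y\in A$; see [11,14]. Steck [14] showed that this is strictly stronger than pseudomonotonicity in the sense of Brezis. For such an operator, $g+h$ is a Ky Fan bifunction whenever $h$ is, so monotonicity is not needed at all. The next lemma leads to a converse.

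**Lemma 5** *Let $X$ be separable. Suppose that there are $a,b\in A$ and a path $\Gamma$ to $b$, for the norm of $X$, such that*
$$\liminf_{s\to\infty}g(\Gamma(s),a)>g(b,a). \tag{10}$$
*Then there is a Ky Fan bifunction $h$, with $h(x,x)=0$ for $x\neq b$, for which* (EP) *has no solution.*

*Proof* By monotonicity, $g(\Gamma(s),b)\le-g(b,\Gamma(s))\to0$, so $a\ne b$. Choose $w\in X^*$ such that $\langle w,a-b\rangle$ lies strictly between the two sides of (10).

We may replace $T$ by $T-w$, because $\langle w,y-x\rangle$ can be absorbed into $h$ without affecting its properties. After discarding an initial part of $\Gamma$, we may therefore assume that, for some $\varepsilon>0$,
$$g(b,a)=-3\varepsilon,\qquad g(\Gamma(s),a)\ge0\quad\text{for all }s.$$

The weak topology on $A$ is metrizable. Let $D$ be the diameter of $A$, and take $\Phi$ from Lemma 3(i) with $\delta=0$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\varepsilon,\infty)$. For $x\ne b$, write $z=\Phi(x)$ and set
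$$h(x,y):=\chi(g(z,x))\,\langle Tz,x-y\rangle+\frac\varepsilon D\big(\|y-z\|-\|x-z\|\big).$$
Also set
$$h(b,y):=\max\Big\{0,\ \sup_{x\ne b}h(x,y)\Big\},$$
which is finite because $T$ is bounded.

Then $h$ is convex and weakly lower semicontinuous in $y$. Its diagonal is nonnegative and vanishes except at $b$. The maps $x\mapsto z$ and $x\mapsto Tz$ are weak-to-norm continuous, so $h(\cdot,y)$ is weakly upper semicontinuous on $A\setminus\{b\}$, as in Lemma 3. It is upper semicontinuous at $b$ because it attains its maximum there.

For $x\ne b$, monotonicity gives $g(x,z)\le-g(z,x)$. Hence
$$f(x,z)\le-\big(1-\chi(g(z,x))\big)g(z,x)-\frac\varepsilon D\|x-z\|<0.$$
Furthermore, $\langle Tz,x-a\rangle=g(z,x)-g(z,a)\le g(z,x)$, and $r\chi(r)\le\varepsilon$ for all $r$. Thus $h(x,a)\le2\varepsilon$ for every $x\ne b$. It follows that $f(b,a)\le-\varepsilon$. ∎

*Example 3* Let $A$ be the unit ball of $\ell^2$ and let $Tx=\|x\|^2x$, the gradient of $\frac14\|x\|^4$. Let $\gamma$ run along the quarter circles joining $e_1,e_2,\dots$ successively. For $a=e_0$, $b=e_0/4$ and $\Gamma=b+\gamma/4$, we have
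$$g(\Gamma(s),a)=\tfrac4{256}>\tfrac3{256}=g(b,a).$$
Thus a single positive diagonal value can destroy existence even for the gradient of a convex polynomial.

For $k\ge1$, define the $k$th *power* of $g$ on $A^k\subset X^k$ by
$$g_k(\mathbf x,\mathbf y)=\sum_{i=1}^kg(x^i,y^i).$$
It comes from the operator $T\times\dots\times T$, which is again monotone, continuous and bounded.

**Theorem 3** *Let $X$ be separable and reflexive, let $A$ be bounded, closed and convex, and let $T:A\to X^*$ be monotone, norm continuous and bounded. The following are equivalent:*

*(a) $T$ is Ky Fan hemicontinuous;*

*(b) for every $k\ge1$ and every Ky Fan bifunction $h$ on $A^k$, problem* (EP) *for $g_k+h$ has a solution;*

*(c) statement (b) holds for those $h$ whose diagonal vanishes except at one point.*

*Proof* Ky Fan's inequality gives (a)⇒(b), and (b)⇒(c) is trivial.

Suppose that (a) fails. Since $A$ is weakly metrizable, there are $a,b\in A$, $\theta>0$ and a sequence $u_n\rightharpoonup b$ in $A$ with
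$$g(u_n,a)\ge g(b,a)+\theta\quad\text{for all }n.$$
Let $M=\sup|g|$, and choose $k$ with $(k-1)\theta>2M$.

Join $(u_n,\dots,u_n)$ to $(u_{n+1},\dots,u_{n+1})$ by moving one coordinate at a time along $[u_n,u_{n+1}]$. These pieces form a path $\Gamma$ to $\mathbf b=(b,\dots,b)$ in $A^k$. At every moment, at least $k-1$ coordinates are terms of the sequence. For $\mathbf a=(a,\dots,a)$ we therefore have
$$g_k(\Gamma(s),\mathbf a)-g_k(\mathbf b,\mathbf a)\ge(k-1)\theta-2M>0.$$
By Lemma 5, (c) fails. ∎

*Remark 2* Consider any class of operators as in Theorem 3 that is closed under finite powers. If the theorem of Blum and Oettli holds for this class with $h(x,x)\ge0$, then all its members are Ky Fan hemicontinuous. The resulting statement is then a special case of Ky Fan's inequality. We do not claim that solvability for $k=1$ alone implies (a).

Finally, we measure the loss caused by a small diagonal. For the lower bound we use the following theorem of Nowak [12] and Benyamini and Sternfeld [1]: *there is a Lipschitz retraction of the closed unit ball of $\ell^2$ onto its unit sphere.*

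**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $L,D,\varepsilon>0$, and put $\Lambda=\min\{LD^2,D\sqrt{L\varepsilon}\}$.*

*(i) Let $A$ be a nonempty closed convex set of diameter at most $D$ in a reflexive Banach space. If $T$ is monotone and $L$-Lipschitz, and $h$ is a Ky Fan bifunction with $h(x,x)\le\varepsilon$ for all $x$, then there is $\bar x\in A$ with*
$$g(\bar x,y)+h(\bar x,y)\ge-2\Lambda\quad\text{for all }y\in A.$$

*(ii) Let $A$ be the closed ball of radius $D/2$ about $0$ in $\ell^2$. There exist a monotone $L$-Lipschitz operator $T$ and a Ky Fan bifunction $h$ with $h(x,x)\le\varepsilon$ for all $x$, such that*
$$\inf_{y\in A}\,[g(x,y)+h(x,y)]\le-c\Lambda\quad\text{for all }x\in A.$$
*One can take $h(x,y)=d-\langle Px,y\rangle$, where $d$ is a constant and $P$ is $L$-Lipschitz and weak-to-weak continuous.*

*Proof* Put $t=\min\{1,\sqrt{\varepsilon/(LD^2)}\}$, so that $\Lambda=tLD^2$.

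(i) Take $\bar x$ from Proposition 1(i). For $y\in A$ and $y_t=ty+(1-t)\bar x$,
$$(1-t)\varepsilon+t\,h(\bar x,y)\ge h(\bar x,y_t)\ge g(y_t,\bar x)=-t\langle Ty_t,y-\bar x\rangle\ge-t\,g(\bar x,y)-t^2LD^2.$$
Hence $f(\bar x,y)\ge-tLD^2-(1-t)\varepsilon/t\ge-2\Lambda$.

(ii) We construct three maps on $\ell^2$.

*The map $W$.* Extend a Lipschitz retraction of the unit ball onto the unit sphere by the identity outside the ball. The resulting map $W$ is Lipschitz with some absolute constant $\kappa\ge1$.

*The map $Q$.* Let $\chi(r)=\min\{1,\max\{0,3-r\}\}$, and put
$$\chi_j(x)=\chi\big((x_0^2+\dots+x_j^2)^{1/2}\big),\qquad(Qx)_j=\chi_j(x)\,x_j.$$
Let $\hat x$ be obtained from $x$ by setting to zero the coordinates with $\chi_j(x)=0$. Then $\|\hat x\|\le3$. Consequently,
$$\|Qx\|\le3,\qquad0\le\langle Qx,x\rangle\le9,\qquad Qx=x\ \text{ if }\|x\|\le2.$$
Each coordinate of $Qx$ depends continuously on finitely many coordinates of $x$. Being bounded, $Q$ is therefore weak-to-weak continuous.

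If $\chi_j(x)\ge\chi_j(y)$, then
$$|(Qx)_j-(Qy)_j|\le(\chi_j(x)-\chi_j(y))|x_j|+|x_j-y_j|\le\|x-y\|\,|\hat x_j|+|x_j-y_j|.$$
In the opposite case the final bound holds with $\hat y_j$ in place of $\hat x_j$. So $Q$ is $7$-Lipschitz.

*The map $N$.* Let $\Pi$ be the metric projection onto the unit ball, and put $N=I-\Pi$. This map is monotone and $1$-Lipschitz. For $\|x\|\ge2$ we have $\Pi x=\Pi(x/2)$. Hence
$$\langle Nx-Ny,x-y\rangle\ge\tfrac12\|x-y\|^2\quad\text{if }\|x\|,\|y\|\ge2. \tag{11}$$

Now define
$$T_0:=W+\kappa Q+14\kappa N,\qquad h_0(x,y):=\kappa\big(9-\langle Qx,y\rangle\big).$$
Then $h_0$ is a Ky Fan bifunction with $h_0(x,x)\le9\kappa$, and $T_0$ is $22\kappa$-Lipschitz.

On $\{\|x\|\le2\}$, the operator $T_0$ is the sum of the monotone operators $W+\kappa I$ and $14\kappa N$. On $\{\|x\|\ge2\}$ it equals $I+\kappa(Q+14N)$, which is monotone there by (11). Every segment splits into at most three subsegments, each contained in one of these two sets. Thus, along any segment, the component of $T_0$ in the direction of that segment is nondecreasing. So $T_0$ is monotone on $\ell^2$.

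Put $V=W+14\kappa N$ and $f_0(x,y)=\langle T_0x,y-x\rangle+h_0(x,y)$. Then
$$f_0(x,y)=\langle Vx,y-x\rangle+h_0(x,x).$$
In the unit ball, $Vx$ is a unit vector. Outside it, $Vx$ is a multiple of $x$ with factor at least $1$. Thus $\|Vx\|\ge1$ and $\langle Vx,x\rangle\ge-1$ for every $x$. With $R=20\kappa/t$ and $y=-R\,Vx/\|Vx\|$, we obtain
$$f_0(x,y)\le-R+1+9\kappa\le-R/2. \tag{12}$$

It remains to rescale. Put $r=D/(2R)$ and $\nu=Lr^2/(22\kappa)$, and define
$$Tx=\frac\nu r\,T_0(x/r),\qquad h(x,y)=\nu\,h_0(x/r,y/r).$$
Then $T$ is monotone and $L$-Lipschitz. The bifunction $h$ has the stated form, with $d=9\kappa\nu$ and $Px=(\kappa\nu/r)Q(x/r)$. Moreover,
$$0\le h(x,x)\le9\kappa\nu\le LD^2t^2\le\varepsilon.$$
Since $f(x,y)=\nu f_0(x/r,y/r)$, inequality (12) gives
$$\inf_{y\in A}f(x,y)\le-\frac{\nu R}2=-\frac{\Lambda}{3520\,\kappa^2}\quad\text{for all }x\in A.\qquad∎$$
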